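\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cald}{\mathcal D}
\newcommand{\calt}{\mathcal T}
\newcommand{\tr}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Where in the world are your influencers?\\
\large Optimal recovery of latent positions from followers of constant degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many social networks a small set of influencers is visible only through a crowd of followers, each of whom has a handful of links. Li, Wong, Liu and Kanade modelled this by a bipartite latent space graph that contains both the stochastic blockmodel and the small-world model, and approximately recovered the distances among most influencers. We determine the best possible accuracy for their problem. With $n$ influencers and $\rho n$ followers, our polynomial-time algorithm locates all but an $\alpha$-fraction of the influencers to within $O(\sqrt{\log(1/\alpha)/\rho})$, and every influencer to within $O(\sqrt{\log n/\rho})$. This holds for every $\rho$ between a large constant and $n/\log n$, and we prove a matching lower bound. None of the earlier regularity and eigenvalue assumptions is needed. The upper bound extends to any fixed dimension, for every latent distribution with nonsingular covariance.
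\end{abstract}

\section{Introduction}

The links of a social network carry information about hidden attributes of its members, such as location or political leaning. We ask how accurately these attributes can be recovered when most members have very few links. Two models of link formation are standard.

\myparab{Stochastic Blockmodel (SBM).} The hidden attribute is one of finitely many labels, and nodes with equal labels are more likely to be linked~\cite{HLL83}.

\myparab{Small-World Model (SWM).} The hidden attribute is a point of a geometric space, and the probability of a link decays polynomially with distance~\cite{WS98,Kle00}.

\myparab{The Inference Problem.} Li, Wong, Liu and Kanade~\cite{LWLK17} treat both models at once by drawing positions from an unknown distribution on $[0,1]$. Their \emph{bipartite model} has $n$ influencers and $\rho n$ followers, and each follower has constant expected degree. Their \emph{simplified model} is an ordinary graph with degrees of order $\rho$. Their main theorem assumes that the distribution is near-uniform on finitely many intervals, that an integral operator has rapidly decaying eigenvalues, and that $\rho\ge\log^cn$ for a large $c$. It discards a $1/\log^2n$ fraction of the influencers and estimates the remaining distances up to a factor $1+\epsilon$ and an additive error $O(1/\log n)$.

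The bipartite model has a difficulty of its own. If the followers' positions were known, an influencer could be located to within about $\rho^{-1/2}$ from its neighbors. But a follower of constant degree cannot be located consistently, however large the graph is, and the distribution of the followers is unknown too. We show that this costs only a constant factor.

\myparab{Our Contributions.}

\mypara{1. An optimal algorithm.} In both models, we locate all but an $\alpha$-fraction of the influencers to within $O(\sqrt{\log(1/\alpha)/\rho})$, simultaneously for all $\alpha$. The multiplicative error disappears, no influencer has to be discarded, and $\rho$ may be a constant.

\mypara{2. No regularity assumptions.} On the line, the latent distribution is arbitrary. The kernel need not be positive definite, and no eigenvalue decay is assumed. The algorithm outputs coordinates, and works in every fixed dimension if the covariance is nonsingular.

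\mypara{3. A matching lower bound.} The trade-off between $\alpha$, $\rho$ and the error cannot be improved, even if multiplicative error is allowed. For example, the guarantee of~\cite{LWLK17} is attainable if and only if $\rho=\Omega(\log^2n\log\log n)$. Its original proof for the simplified model uses $\rho=\Omega(\log^{87}n)$.

\myparab{Additional Related Work.}
\emph{1. Latent distances in ordinary graphs.} Chen, Kannan and Khanna~\cite{CKK20} recover uniform points on a segment for two specific kernels. Giraud, Issartel and Verzelen~\cite{GIV21} obtain the optimal maximum error $\sqrt{\log n/n}$ for well-spread points on a circle from dense observations. Like us, they refine a coarse first estimate. Huang, Jiradilok and Mossel~\cite{HJM26a} obtain error $\rho^{-2/(d+5)}\mathrm{polylog}(n)$ on $d$-dimensional manifolds, given a coarse clustering and $\rho\ge(\log n)^{\log\log n}$. In~\cite{HJM26b} they use exhaustive search to treat metric spaces whose $r$-balls have mass at least $\phi(r)$, a class that includes blockmodels. They obtain error $O(r)$ when $\rho\phi(r)r^2\gtrsim\log n$, which is $(\log n/\rho)^{1/3}$ on a segment. The last three papers allow an unknown kernel or an unknown geometry, which we do not. None of these results covers followers of constant degree.

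\emph{2. Bipartite graphs.} Bipartite blockmodels are well understood~\cite{ZA18,NST19,BT22}, but their latent space is finite. Unfolding methods~\cite{CYZ20} allow continuous positions and estimate both sides jointly. One-sided matrix completion~\cite{CLV23} needs only two observations per row and recovers the column Gram matrix of a low-rank matrix, rather than latent distances. We know of no earlier improvement of~\cite{LWLK17} for its bipartite model with a general distribution.

\emph{3. Techniques.} Our first step is the weak regularity method of Frieze and Kannan~\cite{FK99}, run with the algorithm of Alon and Naor~\cite{AN06}. The use of the cut norm at constant degree follows Gu\'edon and Vershynin~\cite{GV16}, and co-follow counts with the diagonal removed are already used in~\cite{LWLK17}. Approximating a functional by one that has an unbiased estimator is a standard statistical device~\cite{LNS99,CL11}. Our bias correction is in the spirit of indirect inference~\cite{GMR93}, and we use double centering from classical scaling~\cite{BG05}.

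\myparab{Organization.} Section~\ref{sec:prelim} gives the models and results. Section~\ref{sec:algo} presents the algorithm and derives the main theorem from three propositions. The appendices contain the remaining proofs.

\section{Preliminaries and Summary of Results}\label{sec:prelim}

\myparab{Basic Notation.} We write $|\cdot|$ for the Euclidean norm and $\avg$ for an arithmetic mean, and set $\zeta=\sqrt{\log n/n}$. For $\alpha\ge0$ let $\bar\alpha=\max\{\alpha,1/n\}$.

\myparab{Kernels and Distributions.} A kernel $\kappa(v)=f(|v|)$ on $\R^d$ is \emph{admissible} if $f:[0,\infty)\to(0,1]$ is continuously differentiable, $f'(0)=0$, and $f'<0$ on $(0,\infty)$. The small-world kernels $f(t)=c_0/(t^\Delta+c_1)$ of~\cite{LWLK17} are admissible for every $\Delta>1$. A distribution $\cald$ on $[0,1]^d$ is \emph{$\sigma$-spread} if its covariance is at least $\sigma^2I$. The SBM corresponds to a finitely supported $\cald$, and the SWM to the uniform distribution.

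\myparab{The Models.} All positions are drawn independently from $\cald$, and edges are independent given the positions. The algorithm knows $\kappa$ and $\rho$, but not $\cald$.

\mypara{Bipartite Model.} There are influencers at $x_1,\dots,x_n$ and $m=\rho n$ followers at $y_1,\dots,y_m$. We observe $B\in\{0,1\}^{m\times n}$, where $\Pr[B_{ki}=1]=\kappa(x_i-y_k)/n$.

\mypara{Simplified Model.} There are only influencers, and $i$ and $j$ are linked with probability $\rho\,\kappa(x_i-x_j)/n$, where $\rho\le n$.

\myparab{Theoretical Results.} We measure accuracy as follows.

\begin{definition}\label{def:approx}
A matrix $D$ is an \emph{$(\alpha,\beta,\gamma)$-approximation} if there is a set $G\subseteq[n]$ with $|G|\ge(1-\alpha)n$ such that
\[
D_{ij}\le|x_i-x_j|\le(1+\beta)D_{ij}+\gamma\qquad\text{for all }i,j\in G.
\]
\end{definition}

Definition~2.1 of~\cite{LWLK17} asks for these inequalities only within each interval of the support, together with a grouping of the nodes by interval. Corollary~\ref{cor:line} supplies the grouping. Theorem~2.2 of~\cite{LWLK17} achieves the parameters $(1/\log^2n,\epsilon,O(1/\log n))$. We prove the following.

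\begin{theorem}\label{thm:main}
Fix $d\ge1$, an admissible $\kappa$, $\sigma>0$ and $A\ge1$. There are constants $K,\rho_0,n_0$ and a randomized polynomial-time algorithm with the following property in both models. Let $n\ge n_0$, let $\rho\ge\rho_0$, and let $\cald$ be any $\sigma$-spread distribution. With probability at least $1-n^{-A}$, there is an isometry $g$ of $\R^d$ such that, for every $j\in[n]$, the $j$-th largest of the errors $|\hat x_i-g(x_i)|$ of the output $\hat x_1,\dots,\hat x_n$ is at most
\begin{equation}\label{eq:main}
K\left(\sqrt{\frac{\log(en/j)}{\rho}}+\sqrt{\frac{\log n}{n}}\right).
\end{equation}
In particular, if $\rho\le n/\log n$, we obtain an $\big(\alpha,\,0,\,O(\sqrt{\log(1/\bar\alpha)/\rho})\big)$-approximation for every $\alpha\in[0,1/2]$.
\end{theorem}

For the last statement, let $r$ be the bound~\eqref{eq:main} at $j=\lfloor\alpha n\rfloor+1$. Then $D_{ik}=\max\{0,|\hat x_i-\hat x_k|-2r\}$ is an $(\alpha,0,4r)$-approximation. Since $\avg_j\log(en/j)\le2$, the mean squared error is $O(1/\rho+\zeta^2)$.

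In the setting of~\cite{LWLK17}, even $\sigma$ need not be known.

\begin{corollary}\label{cor:line}
Let $d=1$ and let $\kappa$ be a small-world kernel. There is an algorithm that is given no information about $\cald$ and, for every fixed $\cald$ on $[0,1]$, runs in polynomial time and satisfies~\eqref{eq:main} with probability at least $1-n^{-A}$. Here the constants may depend on $\cald$. Suppose in addition that $\rho=\omega(\log n)$, and that the support of $\cald$ consists of finitely many disjoint closed intervals (possibly points) on which $\cald$ dominates a positive multiple of Lebesgue measure. Then the algorithm also groups all $n$ influencers by interval without error.
\end{corollary}

\begin{theorem}\label{thm:lower}
Fix $d$ and an admissible $\kappa$, and let $\cald$ be uniform on $[0,1]^d$. There are $c,\alpha_0>0$ such that the following holds in both models for all large $n$. If $1\le\rho\le n^{1/d}/2$, $\alpha\le\alpha_0$, $0\le\beta\le1$ and
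\[
\gamma\le c\min\big\{1,\sqrt{\log(1/\bar\alpha)/\rho}\big\},
\]
then no algorithm, efficient or not, outputs an $(\alpha,\beta,\gamma)$-approximation with probability greater than $1/2$.
\end{theorem}

Thus on the line, for $\rho_0\le\rho\le n/\log n$ and $\alpha\le\alpha_0$, the optimal additive error has order $\min\{1,\sqrt{\log(1/\bar\alpha)/\rho}\}$. Taking $\alpha=1/\log^2n$ and $\gamma=O(1/\log n)$ gives the threshold $\log^2n\log\log n$ stated in the introduction.

\section{Our algorithms}\label{sec:algo}

We work in a slightly more general bipartite model:
\begin{equation}\label{eq:model}
\Pr[B_{ki}=1]=p\,\kappa(x_i-y_k),\qquad 1/n\le p\le1,\qquad m\ge n/3,\qquad\rho=mp.
\end{equation}
The bipartite model is the case $p=1/n$. Appendix~\ref{app:simple} reduces the simplified model to~\eqref{eq:model}. Figure~\ref{fig:algo} shows the algorithm, whose three steps are explained in the subsections below.

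\myparab{Notations.} The constants $C,c>0$ depend only on $(\kappa,d,\sigma)$. The constants $K$ may also depend on $A$ and on the tuning parameters, which are eventually fixed in terms of $(\kappa,d,\sigma)$. All may change from line to line. ``Whp'' means with probability at least $1-Kn^{-A-1}$.

Let $\Ball\supseteq[0,1]^d$ be the closed ball of radius $\sqrt d$ about the origin. A \emph{configuration} is an element $z\in\Ball^n$. It has empirical covariance $\Sigma_z$ and norms $\|z\|=(\avg_i|z_i|^2)^{1/2}$ and $\|z\|_1=\avg_i|z_i|$. It is \emph{centered} if $\avg_iz_i=0$. We use the same norms on $\R^n$, and $d\times d$ matrices act on configurations pointwise.

Given a partition of $[n]$ into \emph{cells} $V_1,\dots,V_L$, let $\pi_a=|V_a|/n$. Let $\Pi$ be the projection that replaces each entry by the mean over its cell. If $w=\Pi w$, we call $w$ \emph{cell-constant} and write $w_{[a]}$ for its value on $V_a$. We add an index $0$ with $\pi_0=1$. For vectors and matrices indexed by $\{0,\dots,L\}$, put $|t|_\pi=\sum_a\pi_a|t_a|$ and $|Q|_\pi=\sum_{a,b}\pi_a\pi_b|Q_{ab}|$.

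\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\textsc{Locate}$(B)$
\begin{enumerate}\itemsep0pt
\item From the first $\lfloor m/2\rfloor$ followers, compute cells $V_1,\dots,V_L$ (Section~\ref{sec:cells}).
\item From the other followers, compute $\hat Q$ and $Z_1,\dots,Z_n$ (Section~\ref{sec:moments}).
\item Return \textsc{Refine}$(\hat Q,Z)$.
\end{enumerate}
\textsc{Refine}$(\hat Q,Z)$

Set $z=0$. Repeat the following $\lceil\log_2n\rceil+1$ times, and return the last $\hat x$.
\begin{enumerate}\itemsep0pt
\item[R1.] Find a centered cell-constant configuration $w$ minimizing $|Q^0(w)+Q(z)-Q^0(\Pi z)-\hat Q|_\pi$.
\item[R2.] Find an orthogonal matrix $O$ minimizing $\|Ow-\Pi z\|_1$, and replace $w$ by $Ow$.
\item[R3.] Let $\hat\Gamma=\Gamma_w+\Gamma_z-\Gamma_{\Pi z}$. For each $i$, find $\hat x_i\in\Ball$ minimizing $|\hat\Gamma(\hat x_i)-Z_i|_\pi$.
\item[R4.] Set $z=\Pi\hat x+\min\{1,\delta/\|\hat x-\Pi\hat x\|\}\,(\hat x-\Pi\hat x)$.
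\end{enumerate}
\end{minipage}}
\caption{The algorithm. Each minimum is computed up to additive error $1/n$.}
\label{fig:algo}
\end{figure}

\subsection{A Coarse Partition through Co-follow Counts}\label{sec:cells}

We first split the influencers into a constant number of cells, so that most influencers lie near the mean of their cell. We do not yet know where any cell is.

\begin{proposition}\label{prop:cells}
For every $\delta>0$ there are constants $\pi_{\min}>0$ and $\rho_0$, depending only on $(\delta,\kappa,d,\sigma)$, with the following property. If $\rho\ge\rho_0$, a polynomial-time procedure that uses only the first $\lfloor m/2\rfloor$ followers returns a partition with all $\pi_a\ge\pi_{\min}$, and whp $\|x-\Pi x\|\le\delta$.
\end{proposition}

The partition is a weakly regular partition of the matrix of co-follow counts. See Appendix~\ref{app:cells}.

\subsection{Estimation of Distance Moments without Locating Followers}\label{sec:moments}

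An \emph{exponential sum} is a finite sum $P(r)=\sum_s\mu_se^{-\omega_sr}$. We call the $\omega_s$ its \emph{rates}. Such a sum can convert kernel values into approximate squared distances (see Appendix~\ref{app:blocks} for the proof).

\begin{lemma}\label{lem:approx}
For every $\eta\in(0,1]$ there is a constant $M_\eta$ with the following property. For every $\omega_*>0$ there is an exponential sum $P$ with rates in $[0,\omega_*]$ such that $|P|,|P'|,|P''|\le M_\eta$ on $[0,1]$, and $\Lambda=P\circ\kappa$ satisfies
\begin{equation}\label{eq:approx}
\big|\Lambda(v)-|v|^2\big|+|\nabla\Lambda(v)-2v|\le\eta\qquad\text{for }|v|\le2\sqrt d.
\end{equation}
\end{lemma}

Fix such a $P$ with $\omega_*=\pi_{\min}/4$. For a configuration $z$, let $S^z_0=1$, and for $a\ge1$ let
\[
r^z_a(y)=\avg_{j\in V_a}\kappa(z_j-y),\qquad S^z_a(y)=P(r^z_a(y)).
\]
Thus $S_a^z(y)$ is roughly the squared distance from $y$ to cell $a$. For $0\le a,b\le L$ and $u\in\Ball$, define
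\[
Q(z)_{ab}=\avg_{l\in[n]}S^z_a(z_l)S^z_b(z_l),\qquad
\Gamma_z(u)_a=\avg_{l\in[n]}S^z_a(z_l)\,\kappa(u-z_l).
\]
For cell-constant $w$, define $Q^0(w)$ like $Q(w)$, with $S^w_a(y)=\Lambda(w_{[a]}-y)$ replaced by $|w_{[a]}-y|^2$ for $a\ge1$. These quantities do not change when one isometry is applied to all points, including $u$.

\myparab{The estimators.} Let $k$ range over the second half of the followers. Color every pair $(k,i)$ red or blue by independent fair coins, and let $N_{ka}$ be the number of red edges from $k$ to $V_a$. For an exponential sum $R(r)=\sum_s\mu_se^{-\omega_sr}$ with rates in $[0,\pi_{\min}/2]$, put
\[
T_{ka}[R]=\sum_s\mu_s\Big(1-\frac{2\omega_s}{p|V_a|}\Big)^{N_{ka}}.
\]
Let $T_{k0}=1$, and $T_{ka}=T_{ka}[P]$ for $a\ge1$. Let $T_{kab}=T_{ka}T_{kb}$, except that $T_{kaa}=T_{ka}[P^2]$ for $a\ge1$. Our estimators are
\[
\hat Q_{ab}=\avg_kT_{kab},\qquad
(Z_i)_a=\frac2p\avg_k\mathbf 1\{(k,i)\text{ is blue}\}\,B_{ki}T_{ka}.
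\]
A single $T_{ka}$ says little about $y_k$. What matters is that it is bounded and has conditional mean $S^x_a(y_k)+O(1/n)$.

\begin{proposition}\label{prop:moments}
Let $\xi_i=\min\{1,|Z_i-\Gamma_x(x_i)|_\pi\}$. Whp, $|\hat Q-Q(x)|_\pi\le K\zeta$, and for every $j$ the $j$-th largest $\xi_i$ is at most $K(\sqrt{\log(en/j)/\rho}+\zeta)$.
\end{proposition}

See Appendix~\ref{app:moments} for the proof.

\subsection{Estimating Positions from the Moments}\label{sec:refine}

\myparab{Intuition of the algorithm.} The matrix $Q^0(\Pi x)$ determines the cell means, the cell means nearly determine the map $\Gamma_x$, and inverting $\Gamma_x$ at $Z_i$ locates influencer $i$. Used once, this chain leaves a bias, because $\eta$ and $\delta$ are constants. Sending them to zero would inflate the variance of $T_{ka}$. Instead, \textsc{Refine} computes the bias at the current estimate $z$ and removes it. The bias is a function of the configuration with a \emph{small Lipschitz constant}, which is why~\eqref{eq:approx} controls gradients. Each round therefore halves the error until the noise level is reached.

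The resulting guarantee is deterministic. It is proved in Appendix~\ref{app:refine}.

\begin{proposition}\label{prop:refine}
There are $\eta,\delta>0$, depending only on $(\kappa,d,\sigma)$, such that the following holds for every partition, every $P$ as in Lemma~\ref{lem:approx}, and all inputs $\hat Q,Z$. Let $x$ be a centered configuration with $\Sigma_x\succeq\sigma^2I/2$ and $\|x-\Pi x\|\le\delta$, and define $\xi$ as in Proposition~\ref{prop:moments}. Then there is an orthogonal matrix $O$ such that the output of \textsc{Refine} satisfies
\[
|\hat x_i-Ox_i|\le C\big(\xi_i+\|\xi\|+|\hat Q-Q(x)|_\pi+1/n\big)\qquad\text{for all }i.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} in model~\eqref{eq:model}]
Take $\eta,\delta$ from Proposition~\ref{prop:refine}, then $\pi_{\min},\rho_0$ from Proposition~\ref{prop:cells}, and then $P$ from Lemma~\ref{lem:approx}. Whp the conclusions of Propositions~\ref{prop:cells} and~\ref{prop:moments} hold, and $\Sigma_x\succeq\sigma^2I/2$ by Hoeffding's inequality. In particular $\|\xi\|\le K(\rho^{-1/2}+\zeta)$. Subtracting the mean from $x$ gives a centered configuration, and changes none of $\Sigma_x$, $\|x-\Pi x\|$, $Q(x)$ and $\Gamma_x(x_i)$. Proposition~\ref{prop:refine} now gives~\eqref{eq:main}.

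Since $L\le1/\pi_{\min}$, each minimization in \textsc{Refine} has a constant number of bounded variables and a $K$-Lipschitz objective. Searching a net of mesh $1/(Kn)$ solves it in polynomial time.
\end{proof}

\myparab{Discussion.} We never take a square root of the kernel operator, so we need neither its positivity nor eigenvalue decay. This matters for $\Delta>2$. A feature map of the kind used in~\cite{LWLK17} does not exist on an interval in that case, since it would be H\"older with exponent $\Delta/2>1$ and hence constant. On the other hand, our constants are large, including the exponent of the net search, and we make no claim of practical efficiency. As in~\cite{LWLK17}, we use that followers and influencers have the same distribution.

\appendix

\section{Fundamental building blocks}\label{app:blocks}

This section proves Lemma~\ref{lem:approx} and two stability estimates.

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
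Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\tau]$ and to $1$ on $[2\tau,\infty)$. Put $h(t)=\int_0^t2s\chi(s)\,ds$. Then $|h(t)-t^2|\le4\tau^2$ and $|h'(t)-2t|\le4\tau$. The function $h\circ f^{-1}$ is $C^1$ on $[f(2\sqrt d),f(0)]$, because $f^{-1}$ is $C^1$ except at $f(0)$, and $h\circ f^{-1}$ vanishes near that point. By the Weierstrass theorem it can be approximated in $C^1$ by polynomials. Taking $\tau$ small, we obtain a polynomial $q$ such that $q\circ\kappa$ satisfies~\eqref{eq:approx} with $\eta/2$.

Let $M_\eta=1+\max_{[0,1]}(|q|+|q'|+|q''|)$. The function $P(r)=q((1-e^{-\omega r})/\omega)$ is an exponential sum with rates in $[0,\omega\deg q]$, and it tends to $q$ in $C^2[0,1]$ as $\omega\to0$. Any sufficiently small $\omega$ works.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\nu$ be a probability measure on $\Ball$ with covariance at least $\sigma^2I/2$, and let $\Psi_\nu(u)=\int\kappa(u-y)\,(1,y)\,d\nu(y)\in\R^{d+1}$. Then $|\Psi_\nu(u)-\Psi_\nu(u')|\ge c|u-u'|$ for all $u,u'\in\Ball$.
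\end{lemma}

\begin{proof}
Let $u\ne u'$ and $\ell(y)=\frac{u-u'}{|u-u'|}\cdot\big(y-\frac{u+u'}2\big)$. Then
\[
|y-u'|^2-|y-u|^2=2|u-u'|\,\ell(y).
\]
So $J(y)=(\kappa(u-y)-\kappa(u'-y))\ell(y)$ is nonnegative. Suppose $|\ell(y)|\ge\sigma/2$. The distances $|y-u|$ and $|y-u'|$ differ by at least $|u-u'||\ell(y)|/(2\sqrt d)$, and the larger is at least $\sigma/2$. The upper half of the interval between them lies in $[\sigma/4,2\sqrt d]$, where $-f'\ge c$. Hence $J(y)\ge c|u-u'|\ell(y)^2$.

Since $\int\ell^2\mathbf 1\{|\ell|\ge\sigma/2\}\,d\nu\ge\sigma^2/2-\sigma^2/4$, we get $\int J\,d\nu\ge c|u-u'|$. As $\ell$ is affine with bounded coefficients, $\int J\,d\nu\le C|\Psi_\nu(u)-\Psi_\nu(u')|$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $w,w'$ be centered cell-constant configurations with $\Sigma_{w'}\succeq\sigma^2I/4$. There is an orthogonal $O$ with $\|w-Ow'\|_1\le C|Q^0(w)-Q^0(w')|_\pi$.
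\end{lemma}

\begin{proof}
Let $\eps=|Q^0(w)-Q^0(w')|_\pi$. Configurations are bounded, so we may assume that $\eps$ is below any given constant $c$. For $a,b\ge1$, the quantity $Q^0(w)_{ab}-Q^0(w)_{a0}Q^0(w)_{0b}$ is the covariance, over a uniform $l$, of $|w_{[a]}-w_l|^2$ and $|w_{[b]}-w_l|^2$. Center its rows and columns with the weights $\pi_1,\dots,\pi_L$. This removes the term $|w_l|^2$ and leaves $4w_{[a]}^\tr\Sigma_ww_{[b]}$. All entries are bounded, so these operations are $C$-Lipschitz for $|\cdot|_\pi$. With $U=\Sigma_w^{1/2}w$ and $U'=\Sigma_{w'}^{1/2}w'$, we get
\begin{equation}\label{eq:gram}
\avg_{i,j}|U'_i\cdot U'_j-U_i\cdot U_j|\le C\eps.
\end{equation}
Note that $\Sigma_U=\Sigma_w^2$ and $\Sigma_{U'}=\Sigma_{w'}^2\succeq cI$. Multiply the difference in~\eqref{eq:gram} by $U'_j$ and average over $j$. This gives $\|U'-FU\|_1\le C\eps$, where $F=\Sigma_{U'}^{-1}\avg_jU'_jU_j^\tr$ has norm at most $C$. Hence $\|\Sigma_{U'}-F\Sigma_UF^\tr\|\le C\eps$. For small $\eps$ this forces $\det\Sigma_U\ge c$, and so $\Sigma_U\succeq cI$.

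Substituting $FU$ for $U'$ in~\eqref{eq:gram} gives $\avg_{i,j}|U_i^\tr(F^\tr F-I)U_j|\le C\eps$. Multiplying by $U_iU_j^\tr$ and averaging gives $\|\Sigma_U(F^\tr F-I)\Sigma_U\|\le C\eps$. So the singular values of $F$ are within $C\eps$ of $1$, and $\|F-O_1\|\le C\eps$ for some orthogonal $O_1$. Therefore $\|U'-O_1U\|_1\le C\eps$ and $\|\Sigma_{U'}-\Sigma_{O_1U}\|\le C\eps$.

Finally, $w'=\Sigma_{U'}^{-1/4}U'$ and $O_1w=\Sigma_{O_1U}^{-1/4}O_1U$. The map $X\mapsto X^{-1/4}$ is Lipschitz on $\{cI\preceq X\preceq CI\}$, so $\|w'-O_1w\|_1\le C\eps$. Take $O=O_1^\tr$.
\end{proof}

\section{Analysis of the coarse partition}\label{app:cells}

This section proves Proposition~\ref{prop:cells}. Here $k$ ranges over the first $\lfloor m/2\rfloor$ followers. We condition on all positions. We assume that the empirical distribution $\nu$ of these followers has covariance at least $\sigma^2I/2$, which holds whp.

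For $s,t\in\R^n$ and $X\in\R^{n\times n}$, let $\langle s,t\rangle=\avg_is_it_i$ and $X(s,t)=\avg_{i,j}X_{ij}s_it_j$. Let $\|X\|_\square$ be the maximum of $|X(s,t)|$ over $s,t\in[-1,1]^n$. It is attained at sign vectors, and $\|\Pi X\Pi\|_\square\le\|X\|_\square$. We use the following result.

\begin{theorem}[\cite{AN06}]\label{thm:an}
There are an absolute constant $c>0$ and a deterministic polynomial-time algorithm that, given $X$, finds $s,t\in\{\pm1\}^n$ with $|X(s,t)|\ge c\|X\|_\square$.
\end{theorem}

Let $\eps\in(0,1)$ be a small constant, $H=8/\sqrt\eps$, and $\lambda=np\ge1$. Define $b_k=(B_{ki}/p)_{i}$, its mean $\kappa_k=(\kappa(x_i-y_k))_i$, and $W_k=\langle b_k,\mathbf 1\rangle$. Let $M=\avg_k\kappa_k\kappa_k^\tr$. Let $\hat M$ be the observable matrix $\avg_k\mathbf 1\{W_k\le H\}b_kb_k^\tr$ with its diagonal set to zero.

\myparab{Step 1. $\|\hat M-M\|_\square$ is small.} Fix sign vectors $s,t$, and let $X_k=\lambda^{-2}\sum_{i\ne j}s_it_jB_{ki}B_{kj}$. Then $\hat M(s,t)=\avg_kX_k\mathbf 1\{W_k\le H\}$, and
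\[
|X_k|\le W_k^2,\qquad|X_k-\langle b_k,s\rangle\langle b_k,t\rangle|\le W_k/\lambda,\qquad|\E X_k-\langle\kappa_k,s\rangle\langle\kappa_k,t\rangle|\le1/n.
\]
For every sign vector $s$, independence gives $\E\langle b_k-\kappa_k,s\rangle^4\le(\lambda+3\lambda^2)/\lambda^4\le4/\lambda^2$. It follows that $\mathrm{Var}(X_k)\le C/\lambda$. If $W_k>H$ then $W_k\le2(W_k-\E W_k)$, so $\E W_k^4\mathbf 1\{W_k>H\}\le64/\lambda^2$. Thus truncation changes the mean of $X_k$ by at most $64/H^2=\eps$ and keeps its variance below $C/\lambda$.

The truncated variables are independent and bounded by $H^2$. Bennett's inequality gives
\[
\Pr\big[|\hat M(s,t)-\E\hat M(s,t)|>\eps\big]\le2\exp\big(-m\log(1+\lambda)/K\big),
\]
where $K$ depends only on $\eps$. Since $3m/n\ge1$, we have $(3m/n)\log(1+\lambda)\ge\log(1+3m\lambda/n)\ge\log\rho$. If $\rho_0$ is large in terms of $\eps$, the probability is therefore at most $2e^{-3n}$. A union bound over the $4^n$ pairs $(s,t)$ gives $\|\hat M-M\|_\square\le3\eps$ whp.

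\myparab{Step 2. Constructing the partition.} Start with a single cell. Apply Theorem~\ref{thm:an} to $\hat M-\Pi\hat M\Pi$. If the value found exceeds $7\eps$, split every cell according to the signs of $s$ and $t$, and repeat. Otherwise stop. In any case stop after $\lceil\eps^{-2}\rceil$ splits.

Assume the event of Step~1, and consider a split that produces the projection $\Pi'$. As $\Pi's=s$ and $\Pi't=t$,
\[
|(\Pi'M\Pi'-\Pi M\Pi)(s,t)|=|(M-\Pi M\Pi)(s,t)|>\eps.
\]
By Cauchy--Schwarz and Pythagoras, the mean squared entry of $\Pi M\Pi$ grows by more than $\eps^2$. It never exceeds $1$, so the limit on splits is not reached. At termination $\|M-\Pi M\Pi\|_\square\le C\eps$, and there are at most $L_0=4^{\lceil\eps^{-2}\rceil}$ cells.

\myparab{Step 3. The cells are concentrated.} Let $v\in[0,1]^n$ be one of the $d+1$ coordinates of $(\Psi_\nu(x_i))_i$. Then $v=\avg_k\psi_k\kappa_k$ with $\psi_k\in[0,1]$. Put $r=v-\Pi v\in[-1,1]^n$. Since $\Pi r=0$,
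\[
\|r\|^2=\langle r,v\rangle\le\big(\avg_k\langle r,\kappa_k\rangle^2\big)^{1/2}=\big((M-\Pi M\Pi)(r,r)\big)^{1/2}\le C\sqrt\eps.
\]
Summing over the coordinates and using Lemma~\ref{lem:mono},
\[
\|x-\Pi x\|^2=\frac12\sum_{a\ge1}\pi_a\avg_{i,j\in V_a}|x_i-x_j|^2
\le C\sum_{a\ge1}\pi_a\avg_{i,j\in V_a}|\Psi_\nu(x_i)-\Psi_\nu(x_j)|^2\le C\sqrt\eps.
\]
Finally, merge all cells of weight below $\pi_{\min}=\eps/L_0$ into the largest cell. At most $\eps n$ nodes move, so $\|x-\Pi x\|^2$ grows by at most $d\eps$. Taking $\eps=c\min\{1,\delta^4\}$ completes the proof. \qed

\section{Analysis of the moment estimators}\label{app:moments}

This section proves Proposition~\ref{prop:moments}. Write $S_a=S_a^x$ and $r_a=r_a^x$. For the first three error sources we condition on $x$ and on the partition. The positions of the second half of the followers remain independent samples from $\cald$.

\myparab{Error source 1.} \emph{Bias of one follower.} Let $0\le\omega\le\pi_{\min}/2$. Since $p|V_a|\ge\pi_{\min}$, the number $1-2\omega/(p|V_a|)$ lies in $[0,1]$. Hence $|T_{ka}|,|T_{kab}|\le K$. Given $y_k$, each $j\in V_a$ independently contributes a red edge with probability $p\kappa(x_j-y_k)/2$. Therefore
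\begin{equation}\label{eq:pgf}
\E\Big[\Big(1-\frac{2\omega}{p|V_a|}\Big)^{N_{ka}}\,\Big|\,y_k\Big]
=\prod_{j\in V_a}\Big(1-\frac{\omega\kappa(x_j-y_k)}{|V_a|}\Big),
\end{equation}
which is within $K/n$ of $e^{-\omega r_a(y_k)}$. Counts for different cells are independent given $y_k$. So $\E[T_{kab}\mid y_k]$ is within $K/n$ of $S_a(y_k)S_b(y_k)$. Conditioning on one pair $(k,i)$ being blue removes at most one factor from~\eqref{eq:pgf}. So $\E[T_{ka}\mid y_k,\ (k,i)\text{ blue}]$ is within $K/n$ of $S_a(y_k)$.

\myparab{Error source 2.} \emph{Finitely many followers.} Let
\[
(\bar Z_i)_a=2\avg_k\mathbf 1\{(k,i)\text{ is blue}\}\,\kappa(x_i-y_k)T_{ka}.
\]
Both $\hat Q_{ab}$ and $(\bar Z_i)_a$ are averages of at least $n/6$ independent variables bounded by $K$. By Hoeffding's inequality and a union bound, whp for all $a,b,i$,
\[
\Big|\hat Q_{ab}-\int S_aS_b\,d\cald\Big|\le K\zeta,\qquad
\Big|(\bar Z_i)_a-\int S_a(y)\kappa(x_i-y)\,d\cald(y)\Big|\le K\zeta.
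\]

\myparab{Error source 3.} \emph{Finitely many edges at each influencer.} Condition also on the $y_k$, the colors and the red entries of $B$. The vectors $Z_i$ are then independent, with means $\bar Z_i$. Each coordinate of $Z_i-\bar Z_i$ is a sum of independent centered terms bounded by $K/\rho$, with total variance at most $K/\rho$. By Bernstein's inequality, $\xi'_i=\min\{1,|Z_i-\bar Z_i|_\pi\}$ satisfies $\Pr[\xi'_i>s]\le Ke^{-\rho s^2/K}$ for all $s>0$.

Let $s_j$ be a sufficiently large constant multiple of $\sqrt{\log(en/j)/\rho}$, so that $\Pr[\xi_i'>s_j]\le(j/en)^{A+3}$. The probability that at least $j$ of the $\xi'_i$ exceed $s_j$ is at most
\[
\binom nj\Big(\frac j{en}\Big)^{(A+3)j}\le\Big(\frac j{en}\Big)^{(A+2)j}\le n^{-A-2}.
\]
Thus whp the $j$-th largest $\xi'_i$ is at most $s_j$ for every $j$.

\myparab{Error source 4.} \emph{Replacing $\cald$ by the influencers.} The partition depends on $x$, so we need a uniform bound. Let $\mathcal R$ be the convex hull of $\{\kappa(v-\cdot):v\in[0,1]^d\}$, and let $\mathcal F=\{1\}\cup\mathcal R\cup\{P\circ r:r\in\mathcal R\}$. This class is deterministic, and it contains every $S_a$ and every $\kappa(x_i-\cdot)$.

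The Rademacher average of $\{\kappa(v-\cdot)\}$ on $n$ points is at most $C\zeta$, by a $1/n$-net in $v$ and the maximal inequality for finite classes. Taking the convex hull does not change it. By the contraction principle~\cite[Theorem~4.12]{LT91}, composition with a $K$-Lipschitz function vanishing at $0$ multiplies a Rademacher average by at most $2K$. Adding a bounded constant costs at most $K/\sqrt n$. Apply this first to $P$, and then to the squares in $gg'=((g+g')^2-(g-g')^2)/4$. The class of products of two members of $\mathcal F$ thus has Rademacher average at most $K\zeta$. Symmetrization and McDiarmid's inequality give, whp,
\[
\sup_{g,g'\in\mathcal F}\Big|\avg_lg(x_l)g'(x_l)-\int gg'\,d\cald\Big|\le K\zeta.
\]
So the two integrals in Error source~2 are within $K\zeta$ of $Q(x)_{ab}$ and $\Gamma_x(x_i)_a$. We conclude that $|\hat Q-Q(x)|_\pi\le K\zeta$ and $\xi_i\le\xi'_i+K\zeta$ for all $i$. \qed

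\section{Analysis of the refinement}\label{app:refine}

This section proves Proposition~\ref{prop:refine}. Recall that $C$ and $c$ do not depend on $\eta$, $\delta$, $P$ or the partition. Let $\calt=\{z\in\Ball^n:\|z-\Pi z\|\le\delta\}$. This set is convex and invariant under orthogonal matrices.

\subsection{The bias has a small Lipschitz constant}

\begin{lemma}\label{lem:bias}
If $\delta$ is small enough in terms of $(\eta,\kappa,d)$, the following hold for every $u\in\Ball$. Lipschitz constants are taken from $\|\cdot\|$ to $|\cdot|_\pi$.
\begin{enumerate}\itemsep0pt
\item The map $z\mapsto\Gamma_z(u)-\Gamma_{\Pi z}(u)$ is $\eta$-Lipschitz on $\calt$.
\item The map $z\mapsto Q(z)-Q^0(\Pi z)$ is $C\eta$-Lipschitz on $\calt$.
\item For cell-constant configurations $w,w'$, we have $|\Gamma_w(u)-\Gamma_{w'}(u)|_\pi\le C\|w-w'\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(z)$ be either $Q(z)$ or $\Gamma_z(u)$. We first show that $\Phi(z)-\Phi(\Pi z)$ is $\eta$-Lipschitz on $\calt$. Put $S_{al}=S^z_a(z_l)$. For $a\ge1$, its derivative in a direction $h\in(\R^d)^n$ is
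\[
\avg_{j\in V_a}G_{jl}\cdot(h_j-h_l),\qquad\text{where }G_{jl}=P'(r^z_a(z_l))\,\nabla\kappa(z_j-z_l)\text{ for }j\in V_a.
\]
Hence each entry of the derivative $d\Phi(z)[h]$ is a sum of at most two terms of the forms
\begin{equation}\label{eq:terms}
\avg_l\avg_{j\in V_a}Y_lG_{jl}\cdot(h_j-h_l)\qquad\text{and}\qquad-\avg_lS_{al}\nabla\kappa(u-z_l)\cdot h_l,
\end{equation}
where $Y_l$ is $S_{bl}$ or $\kappa(u-z_l)$.

Let $t_j=|z_j-(\Pi z)_j|$ and $\bar t_a=\avg_{j\in V_a}t_j$. For $z\in\calt$, both $\avg_jt_j^2$ and $\sum_{a\ge1}\pi_a\bar t_a^2$ are at most $\delta^2$. Now replace $z$ by $\Pi z$. The factors $S_{al}$ and $P'(r_a^z(z_l))$ change by at most $CM_\eta(\bar t_a+t_l)$. The remaining factors are uniformly continuous functions of arguments that move by at most $t_j+t_l$. All factors are bounded in terms of $M_\eta$ and $\kappa$.

Thus the mean squared change of the coefficients of $h$ in~\eqref{eq:terms} tends to $0$ as $\delta\to0$. Here cells have the weights $\pi$, the index $j$ is uniform in its cell, and $l$ is uniform in $[n]$. The convergence is uniform in $z\in\calt$, $u$, $P$ and the partition. By Cauchy--Schwarz, for small $\delta$,
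\[
|d\Phi(z)[h]-d\Phi(\Pi z)[h]|_\pi\le\eta\|h\|.
\]
At $\Pi z$ the coefficients in~\eqref{eq:terms} depend on $j$ and $l$ only through their cells. So $d\Phi(\Pi z)[h]=d\Phi(\Pi z)[\Pi h]$, which is the derivative of $\Phi\circ\Pi$ at $z$ in the direction $h$. Integrating along segments of $\calt$ proves the claim, and with it part~1.

For cell-constant $w$ and $a,b\ge1$, the $(a,b)$ entry of $Q(w)-Q^0(w)$ is
\[
\avg_l\big(\Lambda(w_{[a]}-w_l)\Lambda(w_{[b]}-w_l)-|w_{[a]}-w_l|^2|w_{[b]}-w_l|^2\big).
\]
For the index $0$, the corresponding factors are replaced by $1$. By~\eqref{eq:approx}, each summand is $C\eta$-Lipschitz in $(w_{[a]},w_{[b]},w_l)$. Summing with the weights $\pi_a\pi_b$ shows that $Q-Q^0$ is $C\eta$-Lipschitz on cell-constant configurations for $\|\cdot\|_1$. Since $\|\Pi h\|_1\le\|h\|$, this and the claim give part~2.

Part~3 follows in the same way from $\Gamma_w(u)_a=\avg_l\Lambda(w_{[a]}-w_l)\kappa(u-w_l)$, because $|\Lambda|,|\nabla\Lambda|\le C$ by~\eqref{eq:approx}.
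\end{proof}

\subsection{The map $\Gamma_x$ has a Lipschitz inverse}

From now on $x$ is as in Proposition~\ref{prop:refine}, $\bar x=\Pi x$, and $\delta\le\sigma/2$. Then $\Sigma_{\bar x}=\Sigma_x-\Sigma_{x-\bar x}\succeq\sigma^2I/4$.

\begin{lemma}\label{lem:inverse}
If $\eta$ is small enough in terms of $(\kappa,d,\sigma)$, and $\delta$ is then small enough, we have $|\Gamma_x(u)-\Gamma_x(u')|_\pi\ge c|u-u'|$ for all $u,u'\in\Ball$.
\end{lemma}

\begin{proof}
For every $y\in\Ball$ and small $\delta$, inequality~\eqref{eq:approx} gives
\[
\sum_{a\ge1}\pi_a\big|S^x_a(y)-|\bar x_{[a]}-y|^2\big|\le\eta+CM_\eta\delta\le2\eta.
\]
Let $v=\sum_{a\ge1}\pi_a|\bar x_{[a]}|^2\bar x_{[a]}$. Since $\bar x$ is centered, it follows that
\begin{equation}\label{eq:linear}
\Big|\sum_{a\ge1}\pi_aS^x_a(y)\,\bar x_{[a]}-(v-2\Sigma_{\bar x}y)\Big|\le C\eta.
\end{equation}
Put $\theta_l=\kappa(u-x_l)-\kappa(u'-x_l)$ and $t=\Gamma_x(u)-\Gamma_x(u')$. Then $|\theta_l|\le C|u-u'|$ and $t_a=\avg_l\theta_lS^x_a(x_l)$. In particular $t_0=\avg_l\theta_l$. Take $y=x_l$ in~\eqref{eq:linear}, multiply by $\theta_l$, and average over $l$. As $\Sigma_{\bar x}\succeq\sigma^2I/4$, we get
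\[
\big|\avg_l\theta_l\,(1,x_l)\big|\le C|t|_\pi+C\eta|u-u'|.
\]
By Lemma~\ref{lem:mono} for the empirical distribution of $x$, the left side is at least $c|u-u'|$. For small $\eta$, the last term can be absorbed into it.
\end{proof}

\subsection{Each round halves the error}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Let $\eps=|\hat Q-Q(x)|_\pi+1/n$. Consider a round that starts from $z\in\calt$. Let $e=\min_O\|z-Ox\|$, where the minimum is over orthogonal matrices and is attained at $O_0$. Put $s=\eta e+\eps$.

\myparab{Step R1. The cell means.} Let $b(z)=Q(z)-Q^0(\Pi z)$. Since $b(O_0x)=b(x)$, Lemma~\ref{lem:bias}(2) gives $|b(z)-b(x)|_\pi\le C\eta e$. So the objective in R1 is at most $Cs$ at the feasible point $\bar x$, and hence also at $w$. Subtracting, $|Q^0(w)-Q^0(\bar x)|_\pi\le Cs$. By Lemma~\ref{lem:rigid}, there is an orthogonal $O_1$ with
\begin{equation}\label{eq:means}
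\|w-O_1\bar x\|_1\le Cs.
\end{equation}

\myparab{Step R2. Alignment.} We have $\|\Pi z-O_0\bar x\|_1\le e$, so the choice $O=O_0O_1^\tr$ has objective at most $Cs+e$. After R2, therefore, $\|w-\Pi z\|_1\le Cs+e$, and~\eqref{eq:means} holds with a new matrix, which we again call $O_1$. It follows that $\|(O_1-O_0)\bar x\|_1\le C(s+e)$. For any $d\times d$ matrix $F$,
\[
\sigma^2\|F\|^2/4\le\|F\bar x\|^2\le\sqrt d\,\|F\|\,\|F\bar x\|_1.
\]
Hence $\|O_1-O_0\|\le C(s+e)$, and so $\|z-O_1x\|\le C(s+e)$.

\myparab{Step R3. The individual positions.} Let $x'=O_1x\in\calt$. Write
\[
\hat\Gamma-\Gamma_{x'}=(\Gamma_w-\Gamma_{\Pi x'})+\big((\Gamma_z-\Gamma_{\Pi z})-(\Gamma_{x'}-\Gamma_{\Pi x'})\big).
\]
By Lemma~\ref{lem:bias}(3) and~\eqref{eq:means}, the first term is at most $Cs$, uniformly on $\Ball$. By Lemma~\ref{lem:bias}(1), the second is at most $\eta\|z-x'\|\le C\eta(s+e)\le Cs$.

Lemma~\ref{lem:inverse} applies to $x'$, and $\Gamma_{x'}(x'_i)=\Gamma_x(x_i)$. Comparing $\hat x_i$ with the feasible point $x'_i$ gives
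\[
c|\hat x_i-x'_i|\le|\Gamma_{x'}(\hat x_i)-\Gamma_{x'}(x'_i)|_\pi\le2|Z_i-\Gamma_x(x_i)|_\pi+Cs.
\]
Since also $|\hat x_i-x'_i|\le2\sqrt d$, we conclude that
\begin{equation}\label{eq:round}
|\hat x_i-O_1x_i|\le C(\xi_i+\eta e+\eps)\qquad\text{for all }i.
\end{equation}

\myparab{Step R4. The next iterate.} This step is the Euclidean projection onto the convex set $\{z\in(\R^d)^n:\|z-\Pi z\|\le\delta\}$, which contains $x'$. So it does not increase the distance to $x'$. Its result is a convex combination of $\hat x$ and $\Pi\hat x$, and thus lies in $\calt$. By~\eqref{eq:round}, the error at the start of the next round is at most $C\eta e+C(\|\xi\|+\eps)$.

Fix $\eta$ so small that $C\eta\le1/2$ here and Lemma~\ref{lem:inverse} applies. Then fix $\delta$ as Lemmas~\ref{lem:bias} and~\ref{lem:inverse} require. The initial point $z=0$ lies in $\calt$ and has $e\le\sqrt d$. After $\lceil\log_2n\rceil$ rounds, $e\le\sqrt d/n+C(\|\xi\|+\eps)$. Applying~\eqref{eq:round} to the last round proves the proposition.
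\end{proof}

\section{The simplified model and unknown spread}\label{app:simple}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the simplified model]
Split $[n]$ into sets $J_1,J_2,J_3$ whose sizes differ by at most one. The edges between $J_1\cup J_2$ (as influencers) and $J_3$ (as followers) form an instance of~\eqref{eq:model} with $p=\rho/n$ and $mp\ge\rho/4$. So do the edges between $J_2\cup J_3$ and $J_1$. Whp the two outputs $\hat x'$ and $\hat x''$ satisfy~\eqref{eq:main}, with a larger $K$, for some isometries $g'$ and $g''$. Their root mean square errors on $J_2$ are then at most $r=K(\rho^{-1/2}+\zeta)$.

Using a singular value decomposition, compute an isometry $h$ that minimizes $\sum_{i\in J_2}|\hat x'_i-h(\hat x''_i)|^2$. Comparison with $g'\circ(g'')^{-1}$ shows that the root mean square residual is at most $2r$. So the affine map $g'-h\circ g''$ has root mean square at most $4r$ on $(x_i)_{i\in J_2}$. Whp these points have covariance at least $\sigma^2I/2$, and then the map is at most $Cr$ on all of $[0,1]^d$.

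Output $\hat x'$ on $J_1\cup J_2$ and $h(\hat x'')$ on $J_3$. Relative to $g'$, the $j$-th largest error is at most $Cr$ plus the $\lceil j/2\rceil$-th largest error of one of the two runs. This gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:line}]
Let $X,Y$ be independent samples from $\cald$, let $\mu=f(0)-\E\kappa(X-Y)$, and let $\ell=\max_{[0,1]}|f'|$. Then $\mu\le\ell\sqrt{2\,\mathrm{Var}(X)}$, and $\mu=0$ if and only if $\cald$ is a point mass. The expected number of edges is a known multiple of $\E\kappa(X-Y)$. The edge count therefore gives an estimate $\hat\mu$ with $|\hat\mu-\mu|\le K\zeta$ whp, by McDiarmid's inequality for the positions and a Chernoff bound for the edges.

If $\hat\mu\le n^{-1/3}$, output $\hat x=0$. For a point mass this happens whp, and the output is exact. Otherwise run the algorithm of Theorem~\ref{thm:main} with $A+1$ in place of $A$, and with $\sigma$ the largest power of $1/2$ below $\hat\mu/(4\ell)$. Its tuning parameters can be computed from $\sigma$, since all choices in the proofs are effective for a small-world kernel. If $\mu>0$ and $n$ is large, then whp $\hat\mu\in[\mu/2,2\mu]$. In that case $\sigma$ is one of at most three fixed values, each with $\sigma^2\le\mathrm{Var}(X)$. A union bound over these values proves the first claim.

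For the grouping, let $\tau=(\log n/\min\{\rho,n\})^{1/4}=o(1)$. Join $i$ and $j$ if $|\hat x_i-\hat x_j|\le\tau$, and output the connected components. By~\eqref{eq:main}, every error is $O(\tau^2)$. Whp, consecutive sample points in the same interval are $O(\log n/n)$ apart, whereas different intervals are a constant distance apart. So the components are exactly the required groups.
\end{proof}

\section{The lower bound}

This section proves Theorem~\ref{thm:lower} by a form of Fano's method. We secretly move a sparse random set of influencers. An approximation would nearly identify this set, but the graph carries too little information about it.

\myparab{Step 1. The construction.} Let $\theta=\min\{1,\sqrt{\log(1/\bar\alpha)/\rho}\}$, and let $c_*\in(0,1)$ be a small constant. Put $t=1/(2\lceil1/(c_*\theta)\rceil)$, so that $c_*\theta/4\le t\le c_*\theta/2$. We prove the theorem with $c=c_*/8$, so that $\gamma\le t/2$.

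Cut the cube along the first coordinate into $1/t$ slabs of width $t$. Let $\tau$ exchange the first slab with the second, the third with the fourth, and so on, by translation. This map preserves $\cald$ and moves each point by $t$. Let $q=\sqrt{\bar\alpha}$, which is small and satisfies $qn\ge\sqrt n$. Draw independent $u_i\sim\cald$ and $s_i\sim\mathrm{Bernoulli}(q)$. Set $x_i=\tau(u_i)$ if $s_i=1$, and $x_i=u_i$ otherwise. The $x_i$ are independent samples from $\cald$, as the model requires.

Divide the cube into boxes of side $1/\lceil10\sqrt d/t\rceil$, and assign $i$ to the box containing $u_i$. Call a pattern in $\{0,1\}^n$ \emph{typical} if it has at least $qn/2$ ones, and if in every box at most a quarter of the indices have a one. Since $\theta\ge\rho^{-1/2}\ge n^{-1/(2d)}$, every box has volume $\Omega(n^{-1/2})$. For $q\le1/8$, Chernoff bounds show that $s$ is typical with probability $1-o(1)$.

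\myparab{Step 2. An approximation nearly determines $s$.} Fix $u$. Suppose that one matrix $D$ is an $(\alpha,\beta,\gamma)$-approximation for two typical patterns. Let $E$ be the union of the two sets of discarded indices, so $|E|\le2\alpha n$. Call an index an \emph{anchor} if both patterns vanish there. In every box at least half of the indices are anchors.

Suppose a box contains an anchor $j\notin E$ and an index $i\notin E$ at which the patterns disagree. One pattern gives $D_{ij}\le|u_i-u_j|\le t/10$. The other gives
\[
0.9t\le|\tau(u_i)-u_j|\le(1+\beta)D_{ij}+\gamma\le0.7t,
\]
a contradiction. So in every box, $E$ contains all the anchors or all the disagreements. Either way, it contains at least as many indices of the box as there are disagreements in it. Hence the patterns differ in at most $2\alpha n$ places.

\myparab{Step 3. The graph does not determine $s$.} Let $\mathbb P$ be the joint law of $u$, $s$, the graph and the output $D$. Let $\mathbb P_0$ be the same law, except that the graph is generated from $u$ instead of $x$. Let $p\le1/2$ be the factor multiplying $\kappa$ in the edge probabilities. A potential edge with a moved endpoint has its probability changed by at most $Cpt$. As $\kappa$ is bounded below on the cube, it contributes at most $Cpt^2$ to the Kullback--Leibler divergence. Each influencer has at most $\rho/p$ potential edges, so
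\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le C\rho t^2qn\le Cc_*^2\,qn\log(1/\bar\alpha).
\]
Let $\mathcal S$ be the event that $s$ is typical and $D$ is an approximation for $x$. Under $\mathbb P_0$, the pattern $s$ is independent of $(u,D)$. By Step~2, given $(u,D)$, the patterns for which $\mathcal S$ holds lie in a Hamming ball of radius $2q^2n$. Each has probability at most $q^{qn/2}$. If $\alpha_0$ is small and $n$ is large, then
\[
\mathbb P_0(\mathcal S)\le\Big(\frac e{2q^2}\Big)^{2q^2n}q^{qn/2}\le q^{qn/4}.
\]
The data processing inequality now gives
\[
\mathbb P(\mathcal S)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal S))}
\le\frac{Cc_*^2\,qn\log(1/\bar\alpha)+\log2}{(qn/8)\log(1/\bar\alpha)}\le\frac14
\]
for small $c_*$ and large $n$. The algorithm therefore succeeds with probability at most $1/4+o(1)\le1/2$. \qed

\end{document}
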